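# A SHORT PROOF OF THE COMPATIBILITY TRANSPORT THEOREM VIA SEQUENTIAL EXPERT PRICING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compatibility optimal transport models sparse expert routing as risk minimization at a prescribed expert load. Its main theorem says that the entropy-regularized optimum is a Gibbs policy with one price per expert. The usual proof finds these prices by minimizing and differentiating a dual function. We construct them one expert at a time, by mixing a policy that overloads the expert with one that underloads it. One infimum in the Gibbs identity then gives feasibility, optimality, uniqueness, and the exact regret formula together. The proof uses no coercivity estimate, compactness argument, or differentiation of the objective, and it invokes no duality theorem. It holds under the original hypotheses and also proves dual attainment at zero temperature. The same identity yields the second-order law for cost errors without the implicit function theorem.

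## 1 INTRODUCTION

A sparse Mixture-of-Experts router must choose useful experts for each state while sharing their capacity across states. Anonymous (2027) formulates this task as *compatibility optimal transport* (COT). The main result of that paper identifies the optimal regularized router (its Theorem 1) and turns this description into a log-odds test and an exact regret identity (its Theorem 2).

Once a Gibbs policy with the required load is known to exist, these conclusions follow by algebra. The work lies in existence. Must one study how the load varies with the prices in order to find prices that meet the target? We show that one need not.

Our proof answers two smaller questions. ***What should an expert cost?*** Its price should make both overloading and underloading unprofitable. Such a price exists because opposite deviations can be mixed to cancel. ***Why do these prices meet the target?*** Every nearly optimal feasible policy is close to their Gibbs policy, which must therefore have the same load.

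**Contributions.** **(1)** A self-contained proof of Theorems 1 and 2 of Anonymous (2027) at full strength (Section 3; Appendix B). **(2)** A proof, from the same lemma, of the zero-temperature dual attainment assumed there. **(3)** A short proof of that paper's Theorem 3, with two boundedness assumptions removed (Appendix C).

## 2 Related Work

**Dual minimization.** The standard existence proof shows that a shifted log-partition function is continuous and coercive, takes a minimizer, and sets its gradient to zero. Anonymous (2027, Appendix B) follows this route. The simplest self-contained treatment we know is that of Dymetman (2026), who derives the projection identities for exponential families from a single KL identity. Existence remains a separate analytic argument in that account (Section 4.3), given for one distribution and an interior target. We use the same kind of identity and replace the analytic argument.

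**Information projections.** On a finite alphabet, one can instead obtain a primal minimizer by compactness, prove that it is positive, and differentiate along feasible directions (Csiszár & Shields, 2004). The idea of controlling near-minimizers through their divergence goes back to Csiszár (1975) and Topsøe (1979). Closest to our strategy is Csiszár & Matúš (2012). For general integral functionals, they obtain a multiplier by convex duality, identify the limit of minimizing sequences through a Pythagorean identity, and deduce attainment when the dual is essentially smooth. We follow their order of argument, but construct the multiplier directly and obtain attainment from the boundedness of the load features.

**Multipliers and constrained transport.** Le Corre et al. (2022) study transport with one fixed marginal and moment constraints. Moameni & Temgoua (2026) obtain multipliers for constrained transport as subgradients of a value function, using Rockafellar (1970, Theorem 23.4). Our Lemma 1 is an instance of that classical multiplier principle. Its proof is the one-dimensional extension step of Helly, Hahn, and Banach, applied to mixtures of policies. Induction on constraints is also familiar from proofs of Farkas' lemma (Bartl, 2008). We claim none of these ingredients as new. Our contribution is to combine them into an elementary proof of the whole theorem.

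## 3 Sequential Expert Pricing

**Policies and loads.** Let $\mu$ be a probability measure on an arbitrary measurable state space. Let $\mathcal A$ be a finite action set with dispatch vectors $g(a)\in\mathbb R^E$. A *policy* $q$ is a measurable map from states to probability vectors on $\mathcal A$. Policies that agree almost everywhere are identified. With $0\log0=0$, write

$$\mathbb E_q z=\mathbb E_\mu\sum_a q_a z_a,\qquad \overline{\mathrm{KL}}(q\|p)=\mathbb E_\mu\sum_a q_a\log\frac{q_a}{p_a}.$$

Throughout, we make exactly the assumptions of Anonymous (2027, Theorem 1):

- The costs $C_a$ are integrable.
- The reference policy $\nu$ is positive, and each $\log\nu_a$ is integrable.
- The target $\rho$ lies in the relative interior of $P=\operatorname{conv}\{g(a):a\in\mathcal A\}$.

At temperature $\tau\ge0$, define the objective and the *excess load* by

$$\mathcal J(q)=\mathbb E_qC+\tau\,\overline{\mathrm{KL}}(q\|\nu),\qquad x(q)=\mathbb E_qg-\rho. \tag{1}$$

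A policy is *feasible* if $x(q)=0$. Let $\mathcal J^\star$ be the infimum of $\mathcal J$ over feasible policies. We do not assume that it is attained.

**From constraints to prices.** The first step replaces the load constraints by charges under which no policy does better than $\mathcal J^\star$ (Appendix B.1).

**Lemma 1 (Sequential pricing).** *For each $\tau\ge0$, there is $\alpha\in\mathbb R^E$ such that $\mathcal J(q)+\alpha^\top x(q)\ge\mathcal J^\star$ for every policy $q$.*

Any price vector defines reduced costs and, when $\tau>0$, a Gibbs policy:

$$D^\alpha_a=C_a+\alpha^\top g(a),\qquad q^\alpha_a=\frac{\nu_a\exp(-D^\alpha_a/\tau)}{Z_\alpha},\qquad Z_\alpha=\sum_b\nu_b\exp(-D^\alpha_b/\tau). \tag{2}$$

The Gibbs policy for the prices in Lemma 1 is automatically feasible. This gives the main theorem, which we state in its original two parts (Appendices B.2 and B.3).

**Theorem 1 (Optimal policy and expert prices).** *For $\tau>0$, the objective $\mathcal J$ has a unique feasible minimizer $q^\star$, and $q^\star=q^\alpha$ for some $\alpha\in\mathbb R^E$. A Gibbs policy $q^\beta$ is feasible if and only if $\beta-\alpha$ is orthogonal to $V=\operatorname{span}\{g(a)-g(b)\}$.*

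*For $\tau=0$, the dual function $\Lambda(\alpha)=\mathbb E_\mu\min_aD_a^\alpha-\alpha^\top\rho$ attains its maximum, which equals $\mathcal J^\star$. For any maximizer $\alpha$, a feasible policy is optimal if and only if it is supported on $\arg\min_aD^\alpha_a$ almost everywhere.*

**Theorem 2 (Log-odds test and regret identity).** *Let $\tau>0$. A positive feasible policy $p$ is optimal if and only if there is $\beta\in\mathbb R^E$ for which, almost everywhere,*

$$\tau\log\frac{p_a\nu_b}{p_b\nu_a}=-(C_a-C_b)-\beta^\top\big(g(a)-g(b)\big)\quad\text{for all }a,b. \tag{3}$$

*Moreover, for every feasible $q$,*

$$\mathcal J(q)-\mathcal J(q^\star)=\tau\,\overline{\mathrm{KL}}(q\|q^\star). \tag{4}$$

**Errors in the costs.** Fix $\tau>0$ and a bounded measurable error $e_a$. Let $q_t$ be the optimum for costs $C+te$, so that $q_0=q^\star$. For $z=e,g$, put $\widetilde z_a=z_a-\sum_bq_{0,b}z_b$, and define

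$$K=\mathbb E_{q_0}\widetilde g\,\widetilde g^\top,\qquad b_{ge}=\mathbb E_{q_0}\widetilde g\,\widetilde e,\qquad r=\widetilde e-\widetilde g^\top K^{-1}b_{ge},$$

with the inverse taken on $V$.

**Theorem 3 (Second-order regret of a cost error).** *As $t\to0$,*

$$\mathcal J(q_t)-\mathcal J(q_0)=\frac{t^2}{2\tau}\,\mathbb E_{q_0}r^2+O(|t|^3). \tag{5}$$

Anonymous (2027) proves this with the implicit function theorem, assuming in addition that $C$ is bounded and that $\nu$ is bounded away from zero. Appendix C compares two explicit policies and needs neither assumption.

## 4 Comparison with the Dual Proof

The dual proof studies $\Psi(\alpha)=\tau\mathbb E_\mu\log Z_\alpha+\alpha^\top\rho$ to obtain existence, and then uses the Gibbs identity to obtain optimality. Our proof uses the identity for both purposes and needs no property of $\Psi$ (Table 1).

| Task | Dual proof | Sequential pricing |
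|---|---|---|
| Find prices | Prove that $\Psi$ is finite, continuous, and coercive, then use compactness | Mix two policies and take a supremum |
| Meet the load | Differentiate $\Psi$ under the integral | Take an infimum in the Gibbs identity |
| Handle redundant constraints | Restrict to $V$ and check that $\nabla\Psi\in V$ | Assign price zero |
| Treat $\tau=0$ | Argue separately for a nonsmooth dual, or assume attainment | Apply the same lemma |

Table 1: The steps needed for Theorem 1.

For a single state and an interior target, the dual proof is also short, and the saving is mainly in prerequisites. Routing requires more: the state law is arbitrary, and top-$k$ constraints are always redundant because the loads sum to $k$. Each of these features adds a step to the dual proof. Our argument is the same with or without them.

## 5 Conclusion

Expert prices exist because opposite load deviations can be mixed to cancel. Their Gibbs policy meets the target because feasible policies come arbitrarily close to it. These two observations prove the COT theorem in its original generality. The construction is an existence proof, and dual minimization remains the natural way to compute the prices.

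## REFERENCES

Anonymous. A theoretical analysis of sparse mixture-of-experts routing via compatibility optimal transport. Under review at ICLR, 2027.

David Bartl. A short algebraic proof of the Farkas lemma. *SIAM Journal on Optimization*, 19(1):234–239, 2008.

Imre Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

Imre Csiszár and František Matúš. Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities. *Kybernetika*, 48(4):637–689, 2012. arXiv:1202.0666.

Imre Csiszár and Paul C. Shields. Information theory and statistics: A tutorial. *Foundations and Trends in Communications and Information Theory*, 1(4):417–528, 2004.

Marc Dymetman. Exponential families from a single KL identity, 2026. arXiv:2604.28036.

Thomas Le Corre, Ana Bušić, and Sean Meyn. Moment constrained optimal transport for control applications, 2022. arXiv:2208.01958.

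Abbas Moameni and Remi Yvant Temgoua. Uniqueness and dual attainment for constrained Monge–Kantorovich problems, 2026. arXiv:2612.49579.

R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Flemming Topsøe. Information-theoretical optimization techniques. *Kybernetika*, 15(1):8–27, 1979.

# Appendix

Appendix A verifies two standard facts about KL divergence. Appendix B proves the main theorem. Appendix C treats cost errors and is not needed for Appendix B.

## A Notation and Two Standard Facts

Write $\|z\|^2=\mathbb E_\mu\sum_a|z_a|^2$ for scalar or vector families $z$.

**Divergence controls distance.** For policies $q$ and $p$ with $p$ positive, $\log y\le y-1$ gives $q_a\log(q_a/p_a)\ge2q_a-2\sqrt{q_ap_a}$. Summing and using $\sqrt{q_a}+\sqrt{p_a}\le2$ gives a weak form of Pinsker's inequality:

$$\overline{\mathrm{KL}}(q\|p)\ \ge\ \mathbb E_\mu\sum_a(\sqrt{q_a}-\sqrt{p_a})^2\ \ge\ \tfrac14\|q-p\|^2. \tag{6}$$

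**The Gibbs identity.** Let $\tau>0$. For every $\alpha$ and every policy $q$, Equation (2) gives, at each state,

$$\sum_aq_a\Big(D^\alpha_a+\tau\log\frac{q_a}{\nu_a}\Big)=\tau\sum_aq_a\log\frac{q_a}{q_a^\alpha}-\tau\log Z_\alpha .$$

The left side is integrable because $C_a$ and $\log\nu_a$ are integrable and $y\log y$ is bounded on $[0,1]$. Subtract the same equation for $q=q^\alpha$ and integrate:

$$\mathcal J(q)+\alpha^\top x(q)=\mathcal J(q^\alpha)+\alpha^\top x(q^\alpha)+\tau\,\overline{\mathrm{KL}}(q\|q^\alpha). \tag{7}$$

## B Pricing and Identification Proofs

### B.1 Existence of prices

The objective $\mathcal J$ is finite, bounded below by $-\mathbb E_\mu\max_a|C_a|$, and convex, since $y\log y$ is convex. Every load lies in $P$, and every point of $P$ is the load of a state-independent policy. Hence $\mathcal J^\star$ is finite. Because $\rho$ is a relative interior point, any excess can be reversed:

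$$\text{for each policy }q\text{, some policy has excess }-\epsilon\,x(q)\text{ with }\epsilon>0. \tag{8}$$

*Proof of Lemma 1.* We release the constraints one at a time. Let $Q_i$ be the set of policies with $x_j=0$ for all $j>i$. We choose the prices inductively so that

$$F_i=\mathcal J-\mathcal J^\star+\sum_{j\le i}\alpha_jx_j\ \ge\ 0\quad\text{on }Q_i.$$

The case $i=0$ is the definition of $\mathcal J^\star$, and the case $i=E$ is the lemma.

Suppose $F_{i-1}\ge0$ on $Q_{i-1}$. If $x_i$ vanishes on $Q_i$, take $\alpha_i=0$. Otherwise, by (8), it takes both signs on $Q_i$. Consider any $p,q\in Q_i$ with $x_i(p)=s>0$ and $x_i(q)=-t<0$. The mixture $(tp+sq)/(s+t)$ lies in $Q_{i-1}$, so convexity gives $tF_{i-1}(p)+sF_{i-1}(q)\ge0$. Equivalently,

$$-\frac{F_{i-1}(p)}{x_i(p)}\ \le\ -\frac{F_{i-1}(q)}{x_i(q)}.$$

Let $\alpha_i$ be the supremum of the left side over all such $p$. It is finite and lies between the two sides for every such pair. Thus $F_{i-1}+\alpha_ix_i\ge0$ on $Q_i$ wherever $x_i\ne0$. Where $x_i=0$, this is the induction hypothesis. □

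### B.2 Feasibility, regret, and identification

*Proof of Theorems 1 and 2 for $\tau>0$.* Take $\alpha$ from Lemma 1 and put $q^\star=q^\alpha$. For feasible $q$, Equation (7) reads

$$\mathcal J(q)-\mathcal J^\star=\big[\mathcal J(q^\star)+\alpha^\top x(q^\star)-\mathcal J^\star\big]+\tau\,\overline{\mathrm{KL}}(q\|q^\star). \tag{9}$$

Both terms on the right are nonnegative, and the left side has infimum zero over feasible $q$. So the bracket vanishes and the divergence has infimum zero. By Cauchy–Schwarz and (6), every feasible $q$ satisfies

$$|x(q^\star)|=|x(q^\star)-x(q)|\le\|g\|\,\|q^\star-q\|\le2\|g\|\,\overline{\mathrm{KL}}(q\|q^\star)^{1/2}.$$

Hence $x(q^\star)=0$. The vanishing bracket now says that $\mathcal J(q^\star)=\mathcal J^\star$, and (9) becomes the regret identity (4). By (4) and (6), the minimizer is unique.

By (7), any feasible Gibbs policy is optimal, so $q^\beta$ is feasible if and only if $q^\beta=q^\star$. A positive probability vector is determined by the ratios of its entries, so (3) says precisely that $p=q^\beta$. This proves the log-odds test. It also shows that $q^\beta=q^\alpha$ exactly when $\beta$ and $\alpha$ give the same right side in (3), that is, when $\beta-\alpha\perp V$. □

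### B.3 Hard routing

*Proof of Theorem 1 for $\tau=0$.* For every $\alpha$ and every feasible $q$,

$$\mathcal J(q)-\Lambda(\alpha)=\mathbb E_q\big[D^\alpha-\min_bD^\alpha_b\big]\ge0, \tag{10}$$

so $\Lambda\le\mathcal J^\star$. Take $\alpha$ from Lemma 1, and let $p$ choose the first minimizer of $D_a^\alpha$ in a fixed ordering of $\mathcal A$. Then $\Lambda(\alpha)=\mathcal J(p)+\alpha^\top x(p)\ge\mathcal J^\star$, so $\max\Lambda=\mathcal J^\star$. At any maximizer, (10) shows that a feasible $q$ is optimal exactly when, almost everywhere, it gives no mass to actions of nonminimal reduced cost. □

## C Cost-Error Proof

We use the familiar device of a primal and a dual trial solution. One policy is exactly feasible, the other is exactly Gibbs, and they agree to first order. The Gibbs identity forces the optimum to be close to both.

*Proof of Theorem 3.* The vectors $\widetilde g_a$ and $b_{ge}$ lie in $V$. Since $q_0$ is positive, $v^\top Kv=0$ forces $v^\top g(a)$ to be constant in $a$. Thus $K$ is invertible on $V$. The residual $r$ is bounded, and by construction

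$$\sum_aq_{0,a}r_a=0,\qquad \mathbb E_{q_0}[gr]=\mathbb E_{q_0}[\widetilde g r]=0. \tag{11}$$

The difference $e-r$ is a bounded function of the state plus a fixed linear function of $g$, so its mean is the same under all feasible policies. Therefore $q_t$ minimizes $\mathcal J_t(q)=\mathcal J(q)+t\,\mathbb E_qr$ over feasible policies.

Put $s=t/\tau$ and define

$$u_a=q_{0,a}(1-sr_a),\qquad w_a=\frac{q_{0,a}\exp(-sr_a)}{\sum_bq_{0,b}\exp(-sr_b)}.$$

For small $t$, Equation (11) shows that $u$ is a positive feasible policy and that $u_a/w_a=1+O(t^2)$ uniformly in the state and action. Hence $\|u-w\|=O(t^2)$, and $\log y\le y-1$ gives

$$\overline{\mathrm{KL}}(u\|w)\le\mathbb E_w\big[(u/w-1)^2\big]=O(t^4).$$

The policy $w$ is the Gibbs policy for costs $C+tr$ at the original prices. Applying (7) with these costs to the feasible policies $u$ and $q_t$ yields

$$0\le\mathcal J_t(u)-\mathcal J_t(q_t)=\tau\,\overline{\mathrm{KL}}(u\|w)-\tau\,\overline{\mathrm{KL}}(q_t\|w).$$

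So both $\mathcal J_t(u)-\mathcal J_t(q_t)$ and $\overline{\mathrm{KL}}(q_t\|w)$ are $O(t^4)$. By (6) and the triangle inequality, $\|q_t-u\|=O(t^2)$. Consequently,

$$\mathcal J(q_t)-\mathcal J(u)=\mathcal J_t(q_t)-\mathcal J_t(u)-t\,(\mathbb E_{q_t}r-\mathbb E_ur)=O(|t|^3).$$

Finally, use (4), (11), and the expansion $(1-y)\log(1-y)=-y+y^2/2+O(|y|^3)$:

$$\mathcal J(u)-\mathcal J(q_0)=\tau\,\mathbb E_{q_0}\big[(1-sr)\log(1-sr)\big]=\frac{t^2}{2\tau}\,\mathbb E_{q_0}r^2+O(|t|^3).$$

Adding the last two displays proves (5). □
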